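# Holographic Rigidity of Quartic Neural Network Field Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that low-order boundary correlators determine the bulk of a Gaussian neural field with a Wick-ordered quartic interaction. The interaction may act on any family of linear readouts, labelled by a measure space with no geometry, dimension or symmetry. We assume that its couplings are positive and that each readout has a continuous, nonzero covariance with a boundary field on $\mathbb R^d$.

If $d\ge2$ and the first-order four-point function is the contact Witten diagram of a scalar of dimension $\Delta$, then almost every readout sits at a point of $\mathrm{AdS}_{d+1}$, and the couplings add up to the AdS interaction measure. If moreover $2\le d\le6$, $\Delta>d/3$, and the second-order four- and six-point functions also agree, then the covariance of the readouts is the AdS propagator. The network is then the AdS scalar field, up to rescaling and repeating readouts. Neither second-order condition can be dropped. In particular, an extra dimension can escape every tree diagram, but it is detected at one loop.

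## 1 Introduction

A neural network with random parameters defines a probability measure on functions, and hence a Euclidean field theory [1]. Interactions can be added by deforming the law of the parameters [2], and in two dimensions this procedure has been controlled down to the continuum limit [3]. Networks have also been proposed as models of the holographic bulk, with the geometry to be learned from boundary data [4]. One would therefore like to know how much of the bulk is fixed by the boundary, and how much is a choice of architecture.

Ageev, Ageeva and Bernakevich [5] made this question concrete. They built a network for a massive scalar on Euclidean $\mathrm{AdS}_{d+1}$, extracted its boundary field by the BDHM limit [6], and recovered the contact Witten diagram [7]. They also found a second network with the same boundary two-point function and contact diagram, but a different bulk covariance. They noted that diagrams with internal lines give stronger tests, and concluded that equivalence has to be checked on the full bulk measures. We prove that, for quartic networks, three boundary diagrams suffice.

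Bootstrap methods start from conformally invariant boundary data and find an AdS interaction that reproduces them [8, 9]. They do not exclude a different model, which need not live on AdS, with the same data. The closest uniqueness theorems known to us concern semilinear elliptic equations [10, 11], where the competing model is already a differential operator on a manifold. Here the competitor is any Gaussian field with positive quartic couplings and continuous, nonzero boundary kernels.

Our first result is that the contact diagram produces the bulk geometry. For $d\ge2$, each readout of such a network must have the boundary kernel of a single point of AdS. The position of the readout and the interaction measure are consequently fixed.

Our second result concerns the tree-level six-point function. For $\Delta>d/3$, it fixes the covariance averaged over readouts with the same position, provided this average clusters. Clustering is automatic when the interaction region is compact. No symmetry of the covariance is assumed, so the ten exchange channels have to be disentangled directly.

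Our third result is full rigidity for $2\le d\le6$ and $\Delta>d/3$. An ultraviolet-finite projection of the one-loop four-point function implies clustering and removes the average. The three diagrams together then force the network to be the AdS field.

Several ingredients are known. The differential identity behind the first result is John's equation [12], whose role in AdS was developed in [13, 14]. Locating a positive measure by a square with zero integral is standard in moment problems [15]. Points are identified with their Poisson kernels in [16], and with intersections of geodesics in [17]. Our hypotheses are exact equalities of coefficients in the coupling. We neither construct nor need the nonperturbative interacting measure.

Section 2 defines the models and states the theorems. Sections 3, 4 and 5 treat the contact, exchange and one-loop diagrams. Section 6 discusses the scope of the results, and Appendix A contains the estimates.

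## 2 Neural architectures and their boundary correlators

### 2.1 The scalar theory on AdS: a review

We write $\mathbb H$ for Euclidean $\mathrm{AdS}_{d+1}$, with metric $(dz^2+dy^2)/z^2$ and volume $dV$. Points are $Y=(z,y)$ and $Z=(z',y')$, and $|Y|^2=z^2+|y|^2$. The geodesic distance is $r$, and $\hat r=\min(1,r)$. Up to a constant absorbed in the boundary field, the bulk-to-boundary propagator of dimension $\Delta>0$ is

$$
\mathcal K_Y(x)=h_Y(x)^{-\Delta},\qquad h_Y(x)=\frac{z^2+|x-y|^2}{z}.\tag{2.1}
$$

It solves the Klein–Gordon equation in $Y$. Under an isometry $\gamma$,

$$
\mathcal K_{\gamma Y}(\gamma x)=|\gamma'(x)|^{-\Delta}\,\mathcal K_Y(x).\tag{2.2}
$$

For a function $k$ and a test function $f\in C_c^\infty(\mathbb R^d)$, we put $k(f)=\int kf\,dx$.

The AdS theory has bulk propagator $G$ and interaction $\frac{\lambda}{4!}\int :\!\phi^4\!:d\nu$. The choice $\nu=dV$ gives the conformally invariant theory. Restricting $dV$ to a compact region gives the bulk regulator of [5]. At second order we use only that $G$ is symmetric and measurable, and that

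$$
\nu=\chi\,dV\ \text{ with }\chi\ge0\text{ bounded},\qquad |G(Y,Z)|\lesssim \hat r^{\,1-d}e^{-\Delta r}.\tag{2.3}
$$

The Klein–Gordon propagator $G_\Delta$ satisfies this bound.

### 2.2 General architectures

Consider a network with Gaussian output weights. It has a boundary field $\mathcal O(x)$ and linear readouts $\phi(\omega)$, on which the interaction $\frac\lambda{4!}\int:\!\phi(\omega)^4\!:d\mu(\omega)$ acts. Set

$$
k_\omega(x)=\mathbb E[\mathcal O(x)\phi(\omega)],\qquad C(\omega,\omega')=\mathbb E[\phi(\omega)\phi(\omega')].
$$

A source $f$ for $\mathcal O$ shifts $\phi(\omega)$ by $u(\omega)=k_\omega(f)$. The interacting part of the connected generating functional, without vacuum terms, is therefore

$$
-\frac{\lambda}{4!}\int u^4d\mu+\lambda^2\iint\Big[\frac{u^3Cu'^3}{72}+\frac{u^2C^2u'^2}{16}+\frac{u\,C^3u'}{12}\Big]d\mu\,d\mu+O(\lambda^3),\tag{2.4}
$$

where $u'=u(\omega')$. This expansion serves only to define the diagrams. It also makes sense after the spectral regulator of [5] is removed, so we adopt the following definition.

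**Definition.** An *architecture* consists of a σ-finite positive measure space $(\Omega,\mu)$, a measurable family of real continuous functions $k_\omega\not\equiv0$ on $\mathbb R^d$, and a real symmetric measurable kernel $C$ on $\Omega\times\Omega$.

The set $\Omega$ may be discrete or of any dimension, and the readouts may be smeared, nonlocal or differentiated. Readouts with $k_\omega\equiv0$ do not enter the diagrams below. If they are present, our results apply to the remaining ones. The AdS theory is the architecture $(\mathbb H,\nu,\mathcal K,G)$.

The tree-level six-point function is

$$
\mathcal E(f_1,\dots,f_6)=\sum_{S|S^c}\iint C(\omega,\omega')\prod_{a\in S}k_\omega(f_a)\prod_{a\notin S}k_{\omega'}(f_a)\,d\mu\,d\mu,\tag{2.5}
$$

summed over the ten partitions of the legs into two triples.

The one-loop four-point function can be ultraviolet divergent, so we use a projection of it. Let $q=\sum_i f_i\otimes g_i$ be a finite sum of real test functions, with the $f_i$ supported in a compact set $U$ and the $g_i$ in a disjoint compact set $V$. We call $U\cup V$ the support of $q$ and write $q(k,k')=\sum_ik(f_i)k'(g_i)$. We say that $q$ is *null* if $q(\mathcal K_Y,\mathcal K_Y)=0$ for all $Y$. Define

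$$
\mathcal L(q)=\frac14\iint C(\omega,\omega')^2\big[q(k_\omega,k_{\omega'})+q(k_{\omega'},k_\omega)\big]^2d\mu\,d\mu\in[0,\infty].\tag{2.6}
$$

Once the contact diagrams agree, Theorem 1 below gives $q(k_\omega,k_\omega)=0$ for null $q$. Contracting the integrand of the one-loop four-point function in (2.4) with $q\otimes q$ then gives exactly (2.6). A coupling counterterm contributes nothing to this contraction.

### 2.3 Statement of the results

We compare an architecture with the AdS theory through three conditions.

- **(M1) Contact.** For real test functions $f,g$ with disjoint supports,
$$\int k_\omega(f)^2k_\omega(g)^2d\mu=\int\mathcal K_Y(f)^2\mathcal K_Y(g)^2d\nu<\infty .$$
- **(M2) Exchange.** For test functions with pairwise disjoint supports, the integrals in (2.5) converge absolutely and $\mathcal E$ equals its AdS value.
- **(M3) Loop.** For every null $q$, $\mathcal L(q)$ equals its AdS value.

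By Appendix A, the AdS side of (M1) is finite for $\nu=dV$ when $\Delta>d/4$. The AdS sides of (M2) and (M3) are finite under the hypotheses of Theorems 2 and 3, respectively.

**Theorem 1 (geometry).** *Let $d\ge2$ and $\Delta>0$, and let $\nu$ be a positive Borel measure on $\mathbb H$. If an architecture satisfies (M1), there are measurable maps $\pi:\Omega\to\mathbb H$ and $s:\Omega\to\mathbb R\setminus\{0\}$ such that*

$$
k_\omega=s(\omega)\,\mathcal K_{\pi(\omega)}\quad\text{for almost every }\omega,\qquad \pi_*(s^4\mu)=\nu .
$$

Dividing each readout by $s$ and multiplying $\mu$ by $s^4$ does not change the interaction. We therefore set

$$
\tilde\mu=s^4\mu,\qquad \tilde C(\omega,\omega')=\frac{C(\omega,\omega')}{s(\omega)s(\omega')},\qquad \bar m=(\pi\times\pi)_*\big(\tilde C\,\tilde\mu\otimes\tilde\mu\big).
$$

Under (M2), $\bar m$ is a locally finite signed measure. We say that a measure $m$ on $\mathbb H\times\mathbb H$ *clusters* if $\int_{A\times A'}\hat r^4\,d|m|$ is bounded over all pairs of unit balls $A,A'$ and tends to zero as their distance grows.

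**Theorem 2 (averaged propagator).** *Let $d\ge2$ and $\Delta>d/3$, and assume (2.3), (M1) and (M2). If $\bar m$ clusters, then $\bar m=G\,\nu\otimes\nu$. Clustering is automatic if $\nu$ has compact support.*

**Theorem 3 (rigidity).** *Let $2\le d\le6$ and $\Delta>d/3$, and assume (2.3). If an architecture satisfies (M1), (M2) and (M3), then*

$$
C(\omega,\omega')=s(\omega)s(\omega')\,G\big(\pi(\omega),\pi(\omega')\big)\quad\text{for almost every }(\omega,\omega').
$$

Thus $\phi(\omega)$ has the covariance of $s(\omega)\phi_{\rm AdS}(\pi(\omega))$. Every Feynman integrand of the network, at every order, is the pull-back of the AdS integrand. The range $\Delta>d/3$ contains all of standard quantization.

## 3 Bulk geometry from the contact diagram

### 3.1 John's equation

Let $\mathcal Q$ be the $(d+2)$-dimensional space of polynomials $h(t)=\mathsf a|t|^2-2\mathsf b\cdot t+\mathsf c$ on $\mathbb R^d$, with the quadratic form $\langle h,h\rangle=\mathsf{ac}-|\mathsf b|^2$. It is spanned by the polynomials $P_x(t)=|t-x|^2$. One has $\langle P_x,h\rangle=h(x)/2$ and $\langle h_Y,h_Y\rangle=1$.

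Define a first-order operator with values in $\bigwedge^2\mathcal Q$ by

$$
\Lambda_\Delta k(x)=P_x\wedge\big(\Delta\,k(x)-\nabla k(x)\cdot(t-x)\big).\tag{3.1}
$$

We abbreviate $\Lambda=\Lambda_\Delta$. Since $h=\mathsf aP_x+h(x)+\nabla h(x)\cdot(t-x)$, we have

$$
\Lambda_\Delta(h^{-\Delta})(x)=\Delta\,h(x)^{-\Delta-1}P_x\wedge h.\tag{3.2}
$$

Hence $\Lambda\mathcal K_Y(x)\wedge\Lambda\mathcal K_Y(x')=0$, which is John's equation. Geometrically, $P_x\wedge h_Y$ represents the geodesic from $x$ through $Y$, and the equation says that two such geodesics lie in a common plane.

For $f,g$ with disjoint supports, each component of $\Lambda k(f)\wedge\Lambda k(g)$ is therefore of the form $q(k,k)$ with $q$ null. For any null $q$ we write

$$
b_q(Y,Z)=q(\mathcal K_Y,\mathcal K_Z)+q(\mathcal K_Z,\mathcal K_Y).
$$

For the kernels just constructed, $b_q$ is a component of $\iint f(x)g(x')B_{xx'}\,dx\,dx'$, where

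$$
B_{xx'}(Y,Z)=\Delta^2\Big[\big(h_Y(x)h_Z(x')\big)^{-\Delta-1}-\big(h_Z(x)h_Y(x')\big)^{-\Delta-1}\Big]P_x\wedge h_Y\wedge P_{x'}\wedge h_Z.\tag{3.3}
$$

### 3.2 Localization of the readouts

**Positivity.** Polarizing (M1) in $f$ and in $g$ gives, for null $q$,

$$
\int q(k_\omega,k_\omega)^2d\mu=\int q(\mathcal K_Y,\mathcal K_Y)^2d\nu=0 .
$$

We apply this to a countable dense family of pairs $(f,g)$. Since $\mu\ge0$, for almost every $\omega$ the function $k=k_\omega$ satisfies $\Lambda k(x)\wedge\Lambda k(x')=0$ as a distribution on $\{x\ne x'\}$.

The equation extends across the diagonal. It has order at most one in each variable, and each coefficient contains the factor $P_x\wedge P_{x'}=O(|x-x'|)$. Cut a test function off smoothly to $|x-x'|\lesssim\varepsilon$ and integrate by parts. As $k$ is locally bounded, the result is $O(\varepsilon^{d-1})$, which tends to zero. Thus any two elements of the vector space $W=\{\Lambda k(f):f\in C_c^\infty\}$ have zero wedge product.

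**Incidence.** Every nonzero element of $W$ is consequently decomposable and defines a 2-plane in $\mathcal Q$. Any two of these planes share a line.

Such planes either all contain one line or all lie in one 3-dimensional space. To see this, take two distinct planes, meeting in a line $l$ and spanning $\mathcal Q_0$. A plane not containing $l$ meets them in distinct lines, so it lies in $\mathcal Q_0$. If such a plane exists, it meets every plane through $l$ in a line other than $l$, so those planes lie in $\mathcal Q_0$ too.

Suppose that $W\subset\bigwedge^2\mathcal Q_0$ with $\dim\mathcal Q_0=3$. Since $\dim\mathcal Q\ge4$, we have $P_x\notin\mathcal Q_0$ on a dense open set. There, wedging with $P_x$ is injective on $\bigwedge^2\mathcal Q_0$. But $P_x\wedge\Lambda k=0$, so $\Lambda k=0$ on this set. By (3.1) and continuity $k\equiv0$, which is excluded.

Hence $h\wedge\Lambda k=0$ for some nonzero $h\in\mathcal Q$. Reducing modulo $P_x$ gives $h\nabla k+\Delta k\nabla h=0$. It follows that $k$ is a constant multiple of $|h|^{-\Delta}$ on each component of $\{h\neq0\}$.

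If $h$ had a real zero, each component would have a zero of $h$ on its boundary, and continuity would force $k\equiv0$. So $h$ is either constant or a multiple of some $h_Y$. Therefore $k_\omega$ is either constant or equal to $s(\omega)\mathcal K_{\pi(\omega)}$. The maps $s,\pi$ are measurable because $(s,Y)\mapsto s\mathcal K_Y$ is a continuous injection into $C(\mathbb R^d)$.

### 3.3 The interaction measure

Let $\nu'=\pi_*(s^4\mu)$ on the nonconstant readouts, and let $c_0$ be the integral of $k_\omega^4$ over the constant ones. Polarizing (M1) with nonnegative test functions gives

$$
c_0+\int\prod_{a=1}^4\mathcal K_Y(x_a)\,d\nu'=\int\prod_{a=1}^4\mathcal K_Y(x_a)\,d\nu,\tag{3.4}
$$

as locally integrable functions of four distinct points. We must show that $\nu'=\nu$ and $c_0=0$.

Use the form induced on $\bigwedge^2\mathcal Q$. By (3.2), for $\Delta_1,\Delta_2>0$,

$$
\begin{aligned}
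&\frac{2}{\Delta_1\Delta_2}\big\langle\Lambda_{\Delta_1}h^{-\Delta_1}(x),\Lambda_{\Delta_2}h^{-\Delta_2}(x')\big\rangle+\frac12h(x)^{-\Delta_1}h(x')^{-\Delta_2}\\
&\qquad=\langle h,h\rangle\,|x-x'|^2\,h(x)^{-\Delta_1-1}h(x')^{-\Delta_2-1}.
\end{aligned}\tag{3.5}
$$

The left side is an $h$-independent differential operator applied to $h(x)^{-\Delta_1}h(x')^{-\Delta_2}$. It annihilates constants. Iterating it, and adjusting powers of $|x_a-x_b|^2$, we can insert into (3.4) any nonconstant monomial in

$$
\xi_{ab}(Y)=\frac{|x_a-x_b|^2}{h_Y(x_a)h_Y(x_b)}\in(0,1].
$$

The bound $\xi_{ab}\le1$ follows from the Cauchy–Schwarz and triangle inequalities. It justifies applying the operators under the integrals, in the sense of distributions.

For almost every $(x_1,\dots,x_4)$, the finite signed measure $\xi_{12}\prod_a\mathcal K_Y(x_a)\,(\nu'-\nu)$ thus annihilates all polynomials in $\xi_{12},\xi_{13},\xi_{23},\xi_{14}$. Its image in $[0,1]^4$ vanishes. These four variables determine the four numbers $h_Y(x_a)$, so the measure annihilates every bounded Borel function of those numbers. In particular,

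$$
\int e^{-\langle w,h_Y\rangle}d\nu'=\int e^{-\langle w,h_Y\rangle}d\nu<\infty,\qquad w=\sum_at_aP_{x_a},\quad t_a>0 .
$$

These $w$ are dense in the open cone $\{\mathsf a>0,\ \langle w,w\rangle>0\}$, because $2zh_Y=P_{y+ze}+P_{y-ze}$ for any unit vector $e$. By convexity both Laplace transforms are finite and continuous throughout the cone. They agree there, so $\nu'=\nu$. Then (3.4) gives $c_0=0$, which proves Theorem 1. ∎

## 4 The bulk propagator from the exchange diagram

Assume the hypotheses of Theorem 2 and put $m=\bar m-G\,\nu\otimes\nu$. If $\nu$ has compact support, then $\bar m$ is finite and compactly supported, so it clusters. In every case $m$ is symmetric and clusters. It gives no mass to the diagonal, being absolutely continuous with respect to $dV\otimes dV$. Theorem 2 therefore follows from the next statement.

**Proposition 4.** *Let $d\ge2$ and $\Delta>d/3$. Let $m$ be a symmetric, locally finite signed measure on $\mathbb H\times\mathbb H$ that clusters. Suppose that*

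$$
\sum_{S|S^c}\int\prod_{a\in S}\mathcal K_Y(f_a)\prod_{a\notin S}\mathcal K_Z(f_a)\,dm=0,
$$

*with absolute convergence, for all test functions with pairwise disjoint supports. Then $m$ vanishes off the diagonal.*

The proof occupies this section. We split boundary vectors as $y=(y_\parallel,y_\perp)$ with $y_\parallel\in\mathbb R^2$. We identify $y_\parallel$ and $y'_\parallel$ with complex numbers $\zeta$ and $\zeta'$.

### 4.1 Projection onto split channels

Contract legs 1, 2 with a null kernel $q$, and legs 3, 4 with a null kernel $q'$ of disjoint support. A channel vanishes if either pair meets at one vertex. In the remaining channels legs 5 and 6 lie at different vertices, so

$$
\int b_q\,b_{q'}\,\mathcal K_Y(f)\,\mathcal K_Z(f')\,dm=0.\tag{4.1}
$$

By (2.2), the same holds for every isometric image of $m$, provided all supports avoid one exceptional boundary point. In Sections 4.1–4.3, $m$ denotes any such image.

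We may let $f,f'$ be any test functions supported away from $q$ and $q'$. Indeed, by (A.1)–(A.3), the function $\int b_qb_{q'}\mathcal K_Y(x)\mathcal K_Z(x')\,dm$ is locally integrable for $x,x'$ outside those supports. By (4.1) it vanishes almost everywhere there.

### 4.2 Moving four legs to infinity

Let $\iota Y=Y/|Y|^2$ be the inversion, so that $h_{\iota Y}(x)=(|Y|^2|x|^2-2y\cdot x+1)/z$. Let $\tilde B$ be the $(\mathsf a,\mathsf b_1,\mathsf b_2,\mathsf c)$-component of $B_{xx'}(\iota Y,\iota Z)$.

For bounded $x,x'$, the function $(zz')^{-\Delta}\tilde B$ is analytic near $Y=Z=0$. It is unchanged if a dilation of $(Y,Z)$ is traded for the same dilation of $(x,x')$. Its Taylor term of degree $n$ in $(Y,Z)$ is therefore a homogeneous polynomial of degree $n$ in $(x,x')$.

Evaluate these polynomials at $x=t\,\mathsf n$ and $x'=t'\mathsf n$, where $\mathsf n=\frac12(1,i,0,\dots,0)$ is a complex null vector. The determinant in (3.3) becomes a nonzero constant times $(t-t')(\zeta-\zeta')/zz'$. Hence

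$$
(zz')^{-\Delta}\tilde B\ \propto\ (t-t')(\zeta-\zeta')\Big[\big((1-t\zeta)(1-t'\zeta')\big)^{-\Delta-1}-(\zeta\leftrightarrow\zeta')\Big].\tag{4.2}
$$

After division by $t-t'$, the coefficients are nonzero multiples of $(\zeta-\zeta')(\zeta^a\zeta'^b-\zeta^b\zeta'^a)$. They span $(\zeta-\zeta')^2$ times the symmetric polynomials.

Take disjoint balls $U,V$ away from the origin. Finitely many moments can be prescribed freely by a complex finite sum $\psi$ of products of test functions supported in $U\times V$. For each $j\ge0$ we can thus choose $\psi$ so that $b=\iint\psi\tilde B\,dx\,dx'$ satisfies

$$
b(Y,Z)=(zz')^\Delta\Big[(\zeta-\zeta')^2(\zeta+\zeta')^j+O\big((|Y|+|Z|)^{j+3}\big)\Big].\tag{4.3}
$$

In the same way, using two further disjoint balls, we obtain $b'$ with leading term $(\bar\zeta-\bar\zeta')^2(\bar\zeta+\bar\zeta')^l$.

By (2.2), $b(\varepsilon Y,\varepsilon Z)$ and $b'(\varepsilon Y,\varepsilon Z)$ come from complex combinations of null kernels supported at distance of order $1/\varepsilon$ from the origin. Insert them into (4.1), divide by $\varepsilon^{4\Delta+j+l+4}$, and let $\varepsilon\to0$. We obtain

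$$
\int(\zeta+\zeta')^j(\bar\zeta+\bar\zeta')^l\,\mathcal K_Y(f)\mathcal K_Z(f')\,dM=0,\qquad M=(zz')^{2\Delta}|\zeta-\zeta'|^4\,m.\tag{4.4}
$$

Appendix A.2 justifies this limit for $f=\nabla^{2N}g$ and $f'=\nabla^{2N}g'$, with $g,g'\in C_c^\infty$ and $N$ large. It also extends (4.4) to Schwartz $g,g'$. In particular, (4.4) holds for all $j,l$ whenever the Fourier transforms of $f,f'$ belong to $C_c^\infty(\mathbb R^d\setminus\{0\})$.

### 4.3 Analytic continuation in the radial energy

Put $\alpha=\Delta-d/2$ and $\kappa(E,z)=z^{d/2}K_\alpha(Ez)$, where $K_\alpha$ is the Bessel function. For $p\ne0$, the Fourier transform of $\mathcal K_Y$ is a nonzero constant times $|p|^\alpha e^{ip\cdot y}\kappa(|p|,z)$.

Fix a point $(p_0,p_0')$ outside

$$
\Sigma=\{p_\parallel=0\}\cup\{p'_\parallel=0\}\cup\{p_\parallel=p'_\parallel\}.
$$

Let $\varphi(p,p')$ be a test function supported near that point. For $v\in\mathbb R^2\subset\mathbb R^d$, outside two small discs around $p_{0\parallel}$ and $p'_{0\parallel}$, define

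$$
I_\varphi(v)=\int dM\iint\varphi(p,p')\,e^{ip\cdot y+ip'\cdot y'}\kappa(|p-v|,z)\,\kappa(|p'-v|,z')\,dp\,dp'.\tag{4.5}
$$

This function is real analytic in $v$ by the bounds in Appendix A.2.

Shifting $p$ and $p'$ by $v$ produces a factor $e^{iv\cdot(y+y')}$ and moves the remaining $v$-dependence into $\varphi$. Every derivative at $v=0$ therefore vanishes by (4.4), since sums of products are dense among the test functions $\varphi$. The complement of the discs is connected, so $I_\varphi\equiv0$.

Choose $v_0$ outside the discs and off the line through $p_{0\parallel}$ and $p'_{0\parallel}$. The map $v\mapsto(E,E')=(|p-v|,|p'-v|)$ has nonzero Jacobian at $v_0$. After shrinking the support of $\varphi$, it is a diffeomorphism near $v_0$ whose image contains a fixed open set $O$, for all $(p,p')\in\operatorname{supp}\varphi$.

For $\theta\in C_c^\infty(O)$, replace $\varphi$ in (4.5) by $\varphi\,\theta(E,E')\,|\partial(E,E')/\partial v|$ and integrate over $v$ near $v_0$. Changing variables to $(E,E')$ gives

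$$
\int\kappa(E,z)\kappa(E',z')\,\check\varphi(y,y')\,dM=0,\qquad \check\varphi=\iint\varphi\,e^{ip\cdot y+ip'\cdot y'}dp\,dp',
$$

for $(E,E')\in O$. By analyticity this holds for all $E,E'>0$.

Now use the representation

$$
\kappa(E,z)=\tfrac12(2E)^{-\alpha}z^\Delta\int_0^\infty e^{-E^2t-z^2/4t}\,t^{-\alpha-1}dt .
$$

Applying uniqueness of the Laplace transform twice shows that the image of $\check\varphi M$ in the $(z,z')$-plane vanishes.

For a test function $a(z,z')$ supported in $\{z\ne z'\}$, let $m_a$ be the image of $a\,m$ in $(y,y')$-space. It is tempered because $m$ clusters. We have proved

$$
\operatorname{supp}\big(|\zeta-\zeta'|^4m_a\big)^{\wedge}\subset\Sigma.\tag{4.6}
$$

### 4.4 Removing the remaining solutions

Property (4.6) holds for every isometric image of $m$. It therefore holds for $m^\eta=\int\eta(\gamma)\,\gamma_*m\,d\gamma$, where $\eta$ is a smooth compactly supported function on the isometry group. The measure $m^\eta$ also clusters. We show that $F=(m^\eta)_a$ vanishes.

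**Smoothness.** Let the Killing fields act on both points at once. On functions of $(y,y')$, a translation acts as $e\cdot(\partial_y+\partial_{y'})$. The special conformal generator centred at $(y+y')/2$ acts, modulo translations, as

$$
-z^2e\cdot\partial_y-z'^2e\cdot\partial_{y'}.
$$

On $\{z\neq z'\}$ we can thus express $\partial_y$ and $\partial_{y'}$ through a fixed basis of Killing fields, with coefficients polynomial in $(y,y')$ and smooth in $(z,z')$.

Integration by parts moves a Killing field onto $\eta$. Hence each derivative of $F$ is a finite sum of polynomials times measures of the same type as $F$. By Sobolev embedding, $F$ is smooth and each of its derivatives is polynomially bounded.

**Fourier support.** Let $\hat\theta$ be a test function supported in a ball of radius $\varepsilon$ about the origin. Then $\theta F$ is a Schwartz function. Regard $(\theta F)^\wedge$ as a function of $p_\parallel-p'_\parallel\in\mathbb R^2$, with $p+p'$ and $p_\perp-p'_\perp$ fixed. The set $\Sigma$ meets this plane in at most three points. By (4.6), $(\theta F)^\wedge$ is biharmonic outside discs of radius $O(\varepsilon)$ around them.

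A rapidly decreasing harmonic function outside a disc vanishes, by its Laurent expansion. Applying this twice, and then using analyticity, shows that $(\theta F)^\wedge$ is supported within $O(\varepsilon)$ of $\Sigma$. Letting $\hat\theta$ tend to a delta function gives $\operatorname{supp}\hat F\subset\Sigma$.

**Decay.** The distribution $\hat F$ has finite order. It is annihilated by any smooth function that vanishes on its support together with all derivatives up to that order [18, Theorem 2.3.3]. So, for a fixed large $N$ and all $t>0$,

$$
\big[(e^{itp_1}-1)(e^{-itp_1'}-1)(e^{it(p_1-p_1')}-1)\big]^N\hat F=0 .
$$

This writes $F$ as a linear combination, with $t$-independent coefficients, of translates in which $y_1-y_1'$ is shifted by at least $t$. By clustering these translates tend weakly to zero as $t\to\infty$. Hence $F=0$.

Letting $\eta$ approach a delta function shows that $m$ vanishes on $\{z\ne z'\}$. The same is true of all its isometric images, and every pair of distinct points can be moved into this set. This proves Proposition 4 and Theorem 2. ∎

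## 5 The one-loop diagram and rigidity

### 5.1 Clustering from the loop

Assume the hypotheses of Theorem 3. We first show that $\bar m$ clusters. Set

$$
\mathcal N(q)=\iint\hat r^{\,2-2d}e^{-2\Delta r}\,b_q^2\,dV\,dV,
$$

which is finite by Appendix A.3. By (M3), (2.2) and (2.3),

$$
\iint\tilde C(\omega,\omega')^2\,b_q\big(\gamma\pi(\omega),\gamma\pi(\omega')\big)^2d\tilde\mu\,d\tilde\mu\lesssim\mathcal N(q),\tag{5.1}
$$

uniformly over isometries $\gamma$ for which $\gamma(\infty)$ lies outside the support of $q$. Each construction below can be made twice with disjoint supports. One of the two copies is then admissible for any given $\gamma$.

**Bounded distances.** For $Y\ne Z$, both the bracket and the wedge product in (3.3) are nonzero for a dense open set of $(x,x')$. This follows because $h_Y,h_Z$ are independent and the $P_x$ span $\mathcal Q$.

Now let $Z\to Y$ along a unit vector, and let $\dot h$ be the derivative of $h_Y$ in that direction. Then $B/r^2$ tends to a nonzero multiple of

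$$
\Big(\frac{\dot h(x)}{h_Y(x)}-\frac{\dot h(x')}{h_Y(x')}\Big)P_x\wedge h_Y\wedge P_{x'}\wedge\dot h .
$$

This is nonzero on a dense open set for the same reason. Thus $B/r^2$ is continuous on the blow-up of the diagonal, and at each point of the blow-up it is nonzero for generic $(x,x')$.

Smear near such $(x,x')$ and use compactness. For any compact subset of $\mathbb H\times\mathbb H$ and any disjoint open $U,V$, we obtain finitely many null kernels in $U\times V$ with $\sum b_q^2\gtrsim r^4$ on that subset. By (5.1), the integral of $\hat r^4\tilde C^2$ over $\pi^{-1}A\times\pi^{-1}A'$ is uniformly bounded for unit balls at bounded distance.

**Large distances.** Let $o=(1,0)$. Formula (3.3) gives, for $x'\neq0$,

$$
\lim_{\varepsilon\to0}\varepsilon^{1+\Delta}B_{\varepsilon x,\,x'}(\varepsilon Y,Z)=\frac{\Delta^2\,P_0\wedge\big(2(x-y)\cdot t\big)\wedge P_{x'}\wedge h_Z}{z\,\big(h_Y(x)h_Z(x')\big)^{\Delta+1}},
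$$

locally uniformly. At $Y=Z=o$ the limit is nonzero whenever $x,x'$ are linearly independent. Choose $f,g\ge0$ supported close to such $x,x'$. Let $q_\varepsilon$ be the null kernel for which $b_{q_\varepsilon}$ is a suitable component of

$$
\varepsilon^{1+\Delta}\iint f(x)g(x')B_{\varepsilon x,\,x'}\,dx\,dx'.\tag{5.2}
$$

For a fixed small ball $A_0$ around $o$ and all small $\varepsilon$, we then have $|b_{q_\varepsilon}|\gtrsim1$ on $\varepsilon A_0\times A_0$. Appendix A.3 shows that $\mathcal N(q_\varepsilon)\lesssim\varepsilon^\tau$ for some $\tau>0$.

Every pair of points at distance $\log(1/\varepsilon)$ is an isometric image of $(\varepsilon o,o)$, and a unit ball is covered by boundedly many copies of $A_0$. Hence (5.1) shows that the integral of $\tilde C^2$ over $\pi^{-1}A\times\pi^{-1}A'$ tends to zero with growing distance.

Since $\tilde\mu(\pi^{-1}A)=\nu(A)$ is bounded, the Cauchy–Schwarz inequality now shows that $\bar m$ clusters.

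### 5.2 Proof of Theorem 3

Theorem 2 gives $\bar m=G\,\nu\otimes\nu$. Choose a null $q$ with $b_q\not\equiv0$, and pull $b_q$ and $G$ back to $\Omega\times\Omega$ by $\pi$. Then

$$
\iint b_q^2\,\tilde C^2\,d\tilde\mu\,d\tilde\mu=\iint b_q^2\,G^2\,d\tilde\mu\,d\tilde\mu=\iint b_q^2\,G\tilde C\,d\tilde\mu\,d\tilde\mu .
$$

The first equality is (M3), and its two sides are finite. The second is the identity $\bar m=G\,\nu\otimes\nu$, with absolute convergence by Cauchy–Schwarz. Therefore

$$
\iint b_q^2\,(\tilde C-G)^2\,d\tilde\mu\,d\tilde\mu=0 .
$$

The function $b_q$ is real analytic on $\mathbb H\times\mathbb H$, so it is nonzero almost everywhere. Thus $\tilde C=G$ almost everywhere. ∎

### 5.3 Why the conditions are needed

**The exchange diagram.** The example of [5] shows that (M1) alone does not fix $C$. Adding only (M3) is not enough either. Keep $k=\mathcal K$ and take $C(Y,Z)=\epsilon(Y)\epsilon(Z)G(Y,Z)$, where $\epsilon=\pm1$ is not almost everywhere constant. Both (M1) and (M3) hold, but $C\ne G$.

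**The loop.** Let $\Omega=\mathbb H\times\{\pm1\}$, give each sheet the measure $\nu/2$, and set

$$
k_{(Y,\sigma)}=\mathcal K_Y,\qquad C\big((Y,\sigma),(Z,\sigma')\big)=G(Y,Z)+\sigma\sigma'G'(Y,Z),
$$

with $G'=G_{\Delta+1}$. In a tree diagram, averaging over the sign at an end vertex removes $G'$ from its one internal line. By induction, every tree integrand reduces to the AdS one. This is a consistent truncation in the Kaluza–Klein sense [19], on a two-point internal space. The loop contains $G^2+G'^2$ and detects the second sheet.

**Positivity.** For any functions $k,k'$ and any $f$,

$$
\sum_{j=0}^5(-1)^j\binom5j\big(k(f)+jk'(f)\big)^4=0 .
$$

With couplings of both signs, one can therefore add readouts with no bulk position and leave the contact diagram unchanged.

**Continuity.** Readouts with $k_\omega=\delta_x$ contribute nothing to (M1). Some regularity is needed to exclude such boundary interactions.

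## 6 Discussion and conclusions

The three diagrams fix successive layers of the bulk. The contact diagram assigns a position in AdS to almost every readout. The exchange diagram fixes the propagator averaged over readouts at the same position. The loop shows that these readouts are copies of one field. Within the range of Theorem 3, the non-uniqueness found in [5] disappears at second order in the coupling.

The metric can also be read from the network without coordinates. The ratio $h_Y/h_Z$ has supremum $e^{r}$ and infimum $e^{-r}$, so

$$
r\big(\pi(\omega),\pi(\omega')\big)=\frac1{2\Delta}\Big(\sup_x\log\Big|\frac{k_\omega(x)}{k_{\omega'}(x)}\Big|-\inf_x\log\Big|\frac{k_\omega(x)}{k_{\omega'}(x)}\Big|\Big).
$$

Several questions remain open. John's equation is empty for $d=1$. For $d\ge7$, Theorems 1 and 2 apply, but the loop would need projections that vanish to higher order on the diagonal. We give no stability estimate for approximate agreement, which would be needed for networks at finite spectral cutoff. We also do not know whether agreement at a single nonzero value of $\lambda$ suffices.

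## A Estimates on smeared propagators

### A.1 Basic bounds

Call a positive function on $\mathbb H$ or $\mathbb H\times\mathbb H$ *tame* if it varies by a uniformly bounded factor on unit balls. The functions $z$, $|Y|$, $1+|Y|$ and $\mathcal K_Y(x)$ are tame, the last uniformly in $x$. Covering $\mathbb H$ by unit balls shows that, if $m$ clusters and $F$ is tame,

$$
\int F(Y)F(Z)\,\hat r^4\,d|m|\lesssim\Big(\int F\,dV\Big)^2.\tag{A.1}
$$

Fix $\beta$ slightly below $\min(\Delta,d-\Delta)$ and put $\varpi(z)=\min(z,1)^\beta$. Rescaling $x-y$ by $z$ gives

$$
\int\mathcal K_Y(x)(1+|x|)^{-d-1}dx\lesssim\varpi(z).
$$

For a compact set $S$ of positive measure, let $e_S(Y)=\int_S\mathcal K_Y(x)\,dx$. This function is tame, and

$$
e_S\lesssim\varpi(z)\ \text{ everywhere},\qquad e_S\asymp\Big(\frac z{1+|Y|^2}\Big)^\Delta\ \text{ at Euclidean distance}\gtrsim1\text{ from }S.\tag{A.2}
$$

For disjoint sets, $e_S^2e_{S'}^2$ is integrable when $4\Delta>d$. Likewise, $e_Se_{S'}e_{S''}$ is integrable when $3\Delta>d$, since then $2\Delta+\beta>d$. The first fact gives finiteness in (M1). The second gives finiteness in (M2), because $|G|$ has uniformly bounded integral over pairs of unit balls.

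The function $b_q$ is symmetric and vanishes on the diagonal, so it vanishes there to second order. It also solves the Klein–Gordon equation in both variables. Interior elliptic estimates therefore improve any bound $|b_q|\lesssim F$ with $F$ tame to $|b_q|\lesssim\hat r^2F$. In particular, if $q$ is supported in $U\times V$,

$$
|b_q(Y,Z)|\lesssim\hat r^2\big[e_U(Y)e_V(Z)+e_V(Y)e_U(Z)\big].\tag{A.3}
$$

### A.2 The limits in Section 4

For Schwartz $g$,

$$
|\mathcal K_Y(\nabla^{2N}g)|\lesssim\varpi(z)(1+|Y|)^{-2N},\tag{A.4}
$$

with a constant controlled by a Schwartz seminorm. For bounded $|Y|$ this follows from the integral bound above. For large $|Y|$, cut $g$ off smoothly at $|x|\approx|Y|/2$. Integrate by parts in the inner piece and use rapid decay in the outer piece. If $g$ has compact support and $y$ is at distance at least one from it, integration by parts gives the bound $z^\Delta(1+|Y|)^{-2N}$.

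Let $b$ be as in (4.3), and let $T=\iota(U\cup V)$. Combining (4.3), (A.2) and (A.3) with the elliptic improvement gives

$$
\varepsilon^{-2\Delta-j-2}|b(\varepsilon Y,\varepsilon Z)|\lesssim\hat r^2(|Y|+|Z|)^{j+2}e_T^\varepsilon(Y)e_T^\varepsilon(Z),\qquad e_T^\varepsilon(Y)=\varepsilon^{-\Delta}e_T(\varepsilon Y).
$$

We have $e^\varepsilon_T\lesssim z^\Delta$ unless $\varepsilon y$ lies in a small neighbourhood of $T$. In that region $|y|\asymp1/\varepsilon$, so $e_T^\varepsilon\lesssim|Y|^{\Delta+|\beta|}\varpi(z)$. The same bounds hold for $b'$, with a set $T'$ disjoint from $T$.

For small $\varepsilon$, the exceptional regions of $T$, $T'$ and $g$ are disjoint. Hence

$$
e_T^\varepsilon\,e_{T'}^\varepsilon\,|\mathcal K_Y(\nabla^{2N}g)|\lesssim z^{2\Delta}\varpi(z)(1+|Y|)^{\Delta+|\beta|-2N},
$$

uniformly in $\varepsilon$. For large $N$, (A.1) supplies an integrable majorant, and dominated convergence proves (4.4).

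Next, $|\zeta-\zeta'|\lesssim\hat r\,(|Y|+|Z|)$. By (A.1), for large $L$ the function

$$
\varpi(z)\varpi(z')(1+|Y|)^{-L}(1+|Z|)^{-L}\tag{A.5}
$$

is $|M|$-integrable. With (A.4), this extends (4.4) to Schwartz $g,g'$.

Finally, $|K_\alpha(w)|\le K_\alpha(\operatorname{Re}w)$ for $\operatorname{Re}w>0$. Cauchy's estimates give $|\partial_E^n\kappa(E,z)|\lesssim\varpi(z)e^{-cz}$, with $c>0$, on compact subsets of $\operatorname{Re}E>0$. Integrating by parts in $p,p'$ bounds the inner integral of (4.5) by (A.5), for every $L$ and locally uniformly for complex $v$. This proves the analyticity and justifies the interchanges of integration in Section 4.3.

### A.3 The one-loop integral

Let $d\le6$ and $4\Delta>d$. Fix $\tau$ slightly below $2\Delta$, and put $w(r)=\hat r^{\,6-2d}e^{-2\Delta r}$. The isometries fixing $x$ act transitively on $\mathbb H$ and rescale $h_Y(x)$. Hence

$$
\int w\big(r(Y,Z)\big)\,h_Y(x)^{-\tau}dV_Y=c\,h_Z(x)^{-\tau}.\tag{A.6}
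$$

The constant $c$ is finite. Near $r=0$ this follows from $d\le6$. At large $r$, take $x=\infty$ and $Z=o$. The integral becomes comparable to $\int z^{2\Delta+\tau}(1+|Y|^2)^{-2\Delta}dV$, which converges in Euclidean polar coordinates because $d<2\Delta+\tau<4\Delta$.

Let $S,S'$ be the supports of $f,g$ in (5.2). Integrating by parts, and then using the elliptic improvement, gives

$$
|b_{q_\varepsilon}|\lesssim\hat r^2\big[e_S(Y/\varepsilon)\,e_{S'}(Z)+(Y\leftrightarrow Z)\big].
$$

The integral $\int_Sh_Y(x)^{\tau-2\Delta}dx$ is bounded in $Y$, since $0<2\Delta-\tau<d$. Cauchy–Schwarz therefore yields

$$
e_S(Y/\varepsilon)^2\lesssim\varepsilon^\tau\int_Sh_Y(\varepsilon x)^{-\tau}dx .
$$

With (A.6) we obtain

$$
\mathcal N(q_\varepsilon)\lesssim\varepsilon^\tau\sup_{x\in\varepsilon S}\int h_Z(x)^{-\tau}e_{S'}(Z)^2\,dV_Z .
$$

The last integral is bounded as long as $x$ stays in a compact set disjoint from $S'$. Near $S'$ the integrand is $O(z'^{\,\tau+2\beta})$, and $\tau+2\beta>d$. Elsewhere, (A.2) gives $e_{S'}(Z)^2\lesssim e^{-2\Delta r(o,Z)}$, and the large-distance estimate for (A.6) applies.

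Thus $\mathcal N(q_\varepsilon)\lesssim\varepsilon^\tau$. The same argument with $\varepsilon=1$, starting from (A.3), shows that $\mathcal N(q)<\infty$ for every null $q$.
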